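# POPOV'S SUBGRADIENT EXTRAGRADIENT ALGORITHM WITHOUT SMOOTHNESS OF THE SPACE, AND ITS EXACT BEST-ITERATE RATE IN $L^p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what uniform smoothness contributes to the Popov subgradient extragradient algorithm for solvable pseudomonotone Lipschitz-type equilibrium problems in 2-uniformly convex Banach spaces. We keep the usual step size and take all subgradients from the optimality conditions of the subproblems. With no smoothness assumption on the space, the fourth powers of the residuals are summable. Weak cluster points are therefore solutions if the bifunction is weakly upper semicontinuous in its first variable. The best of the first $N$ residuals is $O(N^{-1/4})$ in the worst case. This order is attained in a nonsmooth space, and uniform smoothness improves it to $o(N^{-1/4})$. In $L^p(0,1)$, $1<p<2$, the exact worst-case order is $N^{-p/4}$, and no equivalent 2-uniformly convex norm gives a better one. The lower bounds hold already for skew linear operators.

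**Keywords.** Popov subgradient extragradient algorithm; Equilibrium problem; Uniform smoothness; Gap function; Rate of convergence.

**2020 Mathematics Subject Classification.** 47J25, 65K15, 46B20, 90C33.

## 1. INTRODUCTION

Throughout, $E$ is a real Banach space with dual $E^*$, and $C\subset E$ is nonempty, closed and convex. For $f:E\times E\to\mathbb R$, the equilibrium problem of Blum and Oettli [1] reads:

$$\text{find } x^*\in C \text{ with } f(x^*,z)\ge 0 \text{ for all } z\in C. \tag{1.1}$$

Its solution set is written $EP(f,C)$. The choice $f(x,z)=\langle Ax,z-x\rangle$ gives a variational inequality.

Tran, Dung and Nguyen [2] adapted the extragradient method to (1.1). Two devices make its iterations cheaper. Popov [3] reuses the previous evaluation, and Censor, Gibali and Reich [4] replace $C$ by a half-space in one subproblem. Malitsky and Semenov [5] combined the two for variational inequalities, and Hieu [6] did so for (1.1) in Hilbert spaces. Ogbuisi [7] carried Hieu's algorithm to spaces that are 2-uniformly convex and uniformly smooth.

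These two hypotheses have different roles. Convexity determines the step size and gives $\|x_n-y_n\|\to0$ for the two sequences of iterates. Uniform smoothness turns this into $\|Jx_n-Jy_n\|\to0$, where $J$ is the duality mapping, and this is how cluster points are identified as solutions. The same hypothesis appears in [8], and its analogue for Bregman functions appears in [9]. It looks indispensable, because in a nonsmooth space the iterates can stand still for many steps at a point that is not a solution (Example 3.3).

The question of this paper is whether the algorithm needs uniform smoothness, and what it gains from it. We measure the accuracy of $y\in C$ by the *residual*

$$r(y)=\Big(\sup_{z\in C}\big\{-2f(y,z)-\|z-y\|^2\big\}\Big)^{1/2}. \tag{1.2}$$

Thus $r^2/2$ is the regularized gap function [10]. For a variational inequality with $C=E$, we have $r(y)=\|Ay\|$.

In Euclidean spaces, Popov's method has the rate $N^{-1/2}$ for monotone Lipschitz variational inequalities, even at the last iterate [11]. Dang and Lan [12] obtained this order for the best iterate of a non-Euclidean extragradient method, assuming that the distance-generating function has a Lipschitz gradient. That assumption fails for the squared norm of $L^p$, $p<2$. Nemirovski's estimate [13] does not need it, but concerns averages and monotone operators. Local rates for Bregman methods are studied in [14], and slow convergence for the entropy in [15].

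Under the conditions of [7] on $f$ and on the step size, listed in Section 3, we prove the following.

1. In every 2-uniformly convex space, $\sum r(y_n)^4<\infty$, and all weak cluster points of the iterates solve (1.1).
2. The worst-case value of $\min_{n\le N}r(y_n)$ is $O(N^{-1/4})$. This order is attained in some 2-uniformly convex space. In every uniformly smooth one, the value is $o(N^{-1/4})$.
3. In $L^p(0,1)$, $1<p<2$, this value has the exact order $N^{-p/4}$, and no equivalent 2-uniformly convex norm improves it.

For comparison, making the one-step argument quantitative in $L^p$ gives the exponent $(p-1)/p$. This is smaller than $p/4$ and tends to zero as $p\to1$. Our lower bounds concern this algorithm, and the operators in them depend on $N$. A method that extrapolates with $\|\cdot-x_n\|^2$ in place of the Lyapunov functional attains $N^{-1/2}$ for unconstrained variational inequalities in finite-dimensional $\ell_p$ spaces [16]. Statement 3 shows that the choice of the Lyapunov functional changes the exponent.

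For the upper bounds we estimate the residual from a window of preceding steps whose length is adapted to the iterate. This follows the pattern of pointwise interpolation inequalities for derivatives [17]. For the lower bounds we construct exact orbits in which a slow oscillation feeds a fast one through repeated frequency doubling. The idea comes from lossless frequency conversion in nonlinear circuits [18].

## 2. PRELIMINARIES

The normalized duality mapping is
$$J(u)=\{\xi\in E^*:\langle\xi,u\rangle=\|u\|^2=\|\xi\|^2\}.$$
It is the subdifferential of $\frac12\|\cdot\|^2$, and it is single-valued exactly when $E$ is smooth. A *marked point* is a point $u$ together with a chosen element of $J(u)$, which we denote by $Ju$. For a marked point $u$ and any $z\in E$, the Lyapunov functional is
$$\phi(z,u)=\|z\|^2-2\langle Ju,z\rangle+\|u\|^2.$$
For marked points $u,v$, the definition gives

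$$(\|z\|-\|u\|)^2\le\phi(z,u)\le(\|z\|+\|u\|)^2, \tag{2.1}$$

$$\phi(z,u)=\phi(z,v)+\phi(v,u)+2\langle Jv-Ju,z-v\rangle. \tag{2.2}$$

The space $E$ is *2-uniformly convex* if its modulus of convexity is bounded below by a positive multiple of $\varepsilon^2$. It is then reflexive and strictly convex, so $J^{-1}:E^*\to E$ is single-valued. If $E$ is uniformly smooth, then $J$ is uniformly continuous on bounded sets.

**Lemma 2.1** ([19]). *If $E$ is 2-uniformly convex, there is $c>0$ such that $\phi(z,u)\ge c\|z-u\|^2$ for every $z\in E$ and every marked point $u$.*

**Lemma 2.2** (Hardy and Littlewood [20]). *For every nonnegative sequence $(d_n)_{n\ge1}$,*
$$\sum_{n\ge1}\Big(\max_{1\le m\le n}\frac1m\sum_{j=n-m+1}^n d_j\Big)^2\le4\sum_{n\ge1}d_n^2.$$

A bifunction is of *Lipschitz type*, with constants $L_1,L_2>0$, if

$$f(x,z)\le f(x,y)+f(y,z)+L_1\|x-y\|^2+L_2\|y-z\|^2,\qquad x,y,z\in E. \tag{2.3}$$

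We need this inequality for chains, with a constant that does not depend on the number of points. The proof is Young's point-removal argument [21].

**Lemma 2.3.** *Assume (2.3). Let $u_0,\dots,u_m\in E$, $m\ge1$, and $\ell=\sum_{i=1}^m\|u_i-u_{i-1}\|$. Then*
$$f(u_0,u_m)\le\sum_{i=1}^m f(u_{i-1},u_i)+7(L_1+L_2)\ell^2.$$

*Proof.* Consider a subchain from $u_0$ to $u_m$ with $k\ge2$ links. Give each link, as its weight, the total length of the original steps that it spans. The $k-1$ sums of two consecutive weights add up to at most $2\ell$, so one of them is at most $2\ell/(k-1)$. Delete the point between those two links. By (2.3), the sum of $f$ along the subchain grows by at most $4(L_1+L_2)\ell^2/(k-1)^2$. Repeat until one link remains, and use $4\sum_{i\ge1}i^{-2}<7$. □

Write $t^{\langle\beta\rangle}=|t|^\beta\operatorname{sign}t$. The next lemma uses the Mazur map. Its first estimate is a signed form of the stability of Hölder's inequality [22].

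**Lemma 2.4.** *Let $E=L^p(\mu)$, $1<p\le2$, $q=p/(p-1)$ and $\beta=2/q$. Define $\Theta:E\to L^2(\mu)$ by $\Theta x=\|x\|^{1-p/2}x^{\langle p/2\rangle}$. Then*
$$\|\Theta x-\Theta y\|_2^2\le q\,\phi(x,y),\qquad \|Jx-Jy\|\le3\max\{\|x\|,\|y\|\}^{1-\beta}\|\Theta x-\Theta y\|_2^\beta.$$

*Proof.* For $a,b\ge0$, the weighted arithmetic-geometric mean inequality gives
$$\frac{a^2}p+\frac{b^2}q-\frac{(a-b)^2}q=(1-\beta)a^2+\beta ab\ge a^{2/p}b^{2/q}.$$
Consequently, for real $u,v$,
$$\frac{|u|^p}p+\frac{|v|^p}q-uv^{\langle p-1\rangle}\ge\frac1{2q}\big(u^{\langle p/2\rangle}-v^{\langle p/2\rangle}\big)^2.$$
For $uv\ge0$ this follows from the preceding line. For $uv<0$ it holds because the left side is at least $(|u|^p+|v|^p)/q$.

Integrating, we get $1-(\Theta u,\Theta v)\le q(1-\langle Jv,u\rangle)$ for unit vectors $u,v\in E$. If $x=su$ and $y=tv$ with $s,t\ge0$, then
$$\phi(x,y)=(s-t)^2+2st(1-\langle Jv,u\rangle),\qquad \|\Theta x-\Theta y\|_2^2=(s-t)^2+2st\big(1-(\Theta u,\Theta v)\big).$$
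This proves the first estimate.

For the second, assume $s\ge t$. We have $Jx=s^{1-\beta}(\Theta x)^{\langle\beta\rangle}$, and $|a^{\langle\beta\rangle}-b^{\langle\beta\rangle}|\le2|a-b|^\beta$ for real $a,b$. Hence
$$\|Jx-Jy\|\le2s^{1-\beta}\|\Theta x-\Theta y\|_2^\beta+(s^{1-\beta}-t^{1-\beta})t^\beta.$$
The last term is at most $s-t\le s^{1-\beta}(s-t)^\beta$, and $s-t\le\|\Theta x-\Theta y\|_2$. □

## 3. THE METHOD

From now on $E$ is 2-uniformly convex, and $c$ is the constant of Lemma 2.1. The remaining assumptions are those of [7].

**Condition B.**

- (B1) For $x,y\in C$, $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$.
- (B2) $f$ satisfies (2.3).
- (B3) For $z\in C$, $f(\cdot,z)$ is sequentially weakly upper semicontinuous on $C$.
- (B4) For $x\in C$, $f(x,\cdot)$ is convex and subdifferentiable on $E$.
- (B5) $0<\lambda<c/(4L_1+2L_2)$.
- (B6) $EP(f,C)\ne\emptyset$.

We write $\partial_2f$ for the subdifferential in the second variable and $N_D$ for the normal cone of a convex set $D$.

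**Algorithm 3.1.**

*Initialization.* Take a marked point $x_0\in E$ and a point $y_0\in C$. Put $T_0=C$. For $n\ge0$, perform the following steps.

*Step 1.* Compute
$$x_{n+1}=\arg\min_{z\in T_n}\{\lambda f(y_n,z)+\tfrac12\phi(z,x_n)\},$$
and mark it so that $Jx_n-Jx_{n+1}\in\lambda\partial_2f(y_n,x_{n+1})+N_{T_n}(x_{n+1})$.

*Step 2.* Compute
$$y_{n+1}=\arg\min_{z\in C}\{\lambda f(y_n,z)+\tfrac12\phi(z,x_{n+1})\}.$$
Mark it and choose $w_{n+1}\in\partial_2f(y_n,y_{n+1})$ so that $Jx_{n+1}-\lambda w_{n+1}-Jy_{n+1}\in N_C(y_{n+1})$.

*Step 3.* Put
$$T_{n+1}=\{z\in E:\langle Jx_{n+1}-\lambda w_{n+1}-Jy_{n+1},z-y_{n+1}\rangle\le0\}.$$

**Remark 3.2.** The objectives are continuous and strongly convex, so the minimizers exist and are unique. The subdifferential sum rule provides the required marks and subgradients. Our results hold for every such choice. Two iterates may coincide as points and carry different marks. Carrying a subgradient from one step to the next is Kiwiel's device for nonsmooth Bregman functions [23].

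In a smooth space the marks are unique, and this is the algorithm of [7] with the choice of $w_n$ made explicit. That choice ensures $C\subset T_n$, which is used in [7] as well.

We omit the stopping test $x_{n+1}=y_n=y_{n+1}$, because it is not valid in nonsmooth spaces.

**Example 3.3.** Let $X=\mathbb R\times\mathbb R^2$ with

$$\|(s,w)\|^2=s^2+|s||w|+|w|^2=\tfrac12(|s|+|w|)^2+\tfrac12(s^2+|w|^2), \tag{3.1}$$

where $|w|$ is the Euclidean norm. This space is 2-uniformly convex, and

$$J(s,0)=\{(s,\zeta):|\zeta|\le s/2\},\qquad s>0. \tag{3.2}$$

Fix a unit vector $e\in\mathbb R^2$. Take $C=X$, $f(x,z)=\langle x-(1,e),z-x\rangle$ with the standard pairing, $x_0=y_0=(1,0)$ and $Jx_0=(1,0)$. As long as $(n+1)\lambda\le1/2$, we have $Jx_n=(1,n\lambda e)$ and $x_n=y_n=(1,0)$. The only solution, however, is $(1,e)$.

## 4. MAIN RESULTS

We assume Condition B, although (B3) is used only in Theorem 4.4. Fix $x^*\in EP(f,C)$ and $R>0$ with $\|x^*\|,\|x_1\|,\|y_0\|\le R$. Replacing $f$ by $R^{-2}f(R\,\cdot,R\,\cdot)$ and $C$ by $C/R$ divides the iterates and the residuals by $R$. We may therefore take $R=1$ in the two lemmas and in all proofs.

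In this section $M$ denotes constants that depend only on $c,\lambda,L_1,L_2$, and on $p$ when $E=L^p(\mu)$. For $n\ge1$ put
$$d_n=\big(\phi(x_n,y_{n-1})+\phi(y_n,x_n)\big)^{1/2}.$$
By Lemma 2.1,

$$\|y_n-y_{n-1}\|\le\|y_n-x_n\|+\|x_n-y_{n-1}\|\le\sqrt{2/c}\;d_n. \tag{4.1}$$

Parts i and ii of the next lemma are the standard estimates of [6, 7]. Part iii allows us to compare different iterations.

**Lemma 4.1.** *For $n\ge1$ the following hold.*

*i. For all $z\in C$,*
$$-2\lambda f(y_n,z)\le\phi(z,x_n)-\phi(z,x_{n+1})+2\lambda L_1\|y_n-y_{n-1}\|^2.$$

*ii. $\|x_n\|,\|y_n\|\le M$ and $\sum_{j\ge1}d_j^2\le M$.*

*iii. $f(y_n,y_{n+1})\le L_1\|y_n-y_{n-1}\|^2$.*

*Proof.* Let $z\in T_n$. The inclusion in Step 1 and (2.2) give

$$2\lambda\big(f(y_n,x_{n+1})-f(y_n,z)\big)\le\phi(z,x_n)-\phi(z,x_{n+1})-\phi(x_{n+1},x_n). \tag{4.2}$$

The definition of $T_n$, the subgradient inequality for $w_n$ and (2.2) give

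$$2\lambda\big(f(y_{n-1},y_n)-f(y_{n-1},z)\big)\le\phi(z,x_n)-\phi(z,y_n)-\phi(y_n,x_n). \tag{4.3}$$

Add (4.3) at the point $x_{n+1}$ to (4.2), and apply (2.3) to $y_{n-1},y_n,x_{n+1}$. With $b=2\lambda L_2/c<1$, we obtain for $z\in C\subset T_n$

$$\begin{aligned}-2\lambda f(y_n,z)\le{}&\phi(z,x_n)-\phi(z,x_{n+1})-\phi(y_n,x_n)\\&-(1-b)\phi(x_{n+1},y_n)+2\lambda L_1\|y_n-y_{n-1}\|^2.\end{aligned} \tag{4.4}$$

i. Drop two nonpositive terms in (4.4).

ii. By (B1), $f(y_n,x^*)\le0$. Sum (4.4) with $z=x^*$ and use (4.1). With $\tau=1-b-4\lambda L_1/c>0$, this gives
$$\phi(x^*,x_{N+1})+\tau\sum_{n=1}^Nd_n^2\le\phi(x^*,x_1)+\phi(x_1,y_0)\le8.$$
Boundedness follows from (2.1) and (4.1).

iii. Taking $z=y_n$ in (4.4) gives $\phi(y_n,x_{n+1})\le2\lambda L_1\|y_n-y_{n-1}\|^2$. Inequality (4.3), with index $n+1$ and $z=y_n$, gives $2\lambda f(y_n,y_{n+1})\le\phi(y_n,x_{n+1})$. □

The following estimate replaces the continuity of $J$. The displacement in $E^*$ is divided by the length of the window, so it is enough for that displacement to be bounded.

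**Lemma 4.2.** *Let $1\le m\le n$, $k=n-m+1$ and $\Lambda=\sum_{j=k}^{n+1}d_j$. Then*

$$r(y_n)\le M\Big(\Lambda+\frac{\|Jx_{n+1}-Jx_k\|}{m}\Big). \tag{4.5}$$

*Proof.* Let $k\le j\le n$. Lemma 2.3, Lemma 4.1(iii) and (4.1) yield $f(y_j,y_n)\le M\Lambda^2$. For $j=n$ this holds because $f(y_n,y_n)=0$. By (2.3), for $z\in C$,
$$f(y_j,z)\le f(y_n,z)+L_2\|z-y_n\|^2+M\Lambda^2.$$
Insert this in Lemma 4.1(i) with index $j$, and average over $j=k,\dots,n$:
$$-f(y_n,z)\le L_2\|z-y_n\|^2+M\Lambda^2+\frac{\phi(z,x_k)-\phi(z,x_{n+1})}{2\lambda m}.$$
Put $V=\|Jx_{n+1}-Jx_k\|/m$. By (2.2) and (4.1),
$$\phi(z,x_k)-\phi(z,x_{n+1})\le2\langle Jx_{n+1}-Jx_k,z-x_k\rangle\le2mV(\|z-y_n\|+M\Lambda).$$
Therefore
$$-f(y_n,z)\le(L_2+1)\|z-y_n\|^2+M(\Lambda+V)^2,\qquad z\in C.$$
Apply this at $z_t=y_n+t(z-y_n)$ with $t=1/(2L_2+2)$. Convexity gives $f(y_n,z_t)\le tf(y_n,z)$, and so
$$-2f(y_n,z)-\|z-y_n\|^2\le M(\Lambda+V)^2.$$
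Taking the supremum over $z\in C$ proves (4.5). □

For fixed $L_1,L_2,\lambda$ satisfying (B5), define the worst-case best residual by
$$W_N(E)=\sup\ \min_{1\le n\le N}r(y_n).$$
The supremum is over all $C$ and $f$ satisfying Condition B with a solution of norm at most $1$, and over all runs of Algorithm 3.1 with $\|x_1\|,\|y_0\|\le1$.

**Theorem 4.3.** *Let $E$ be 2-uniformly convex, let Condition B hold, and let $\{y_n\}$ be generated by Algorithm 3.1.*

*i. $\sum_{n\ge1}r(y_n)^4\le MR^4$. In particular, $W_N(E)\le MN^{-1/4}$.*

*ii. If $E=L^p(\mu)$ with $1<p\le2$, then $\sum_{n\ge1}r(y_n)^{4/p}\le MR^{4/p}$. In particular, $W_N(E)\le MN^{-p/4}$.*

*iii. If $E$ is uniformly smooth, then $W_N(E)=o(N^{-1/4})$.*

*Proof.* In the notation of Lemma 4.2, we claim that

$$\|Jx_{n+1}-Jx_k\|\le M\Lambda^\beta, \tag{4.6}$$

with $\beta=0$ in case i and $\beta=2-2/p$ in case ii. The first case is boundedness of the iterates. In the second, follow the chain $x_k,y_k,x_{k+1},\dots,y_n,x_{n+1}$. The first estimate of Lemma 2.4 and the triangle inequality in $L^2$ give $\|\Theta x_{n+1}-\Theta x_k\|_2\le M\Lambda$. The second estimate then gives (4.6).

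Set
$$e_n=\frac1n+\max_{1\le m\le n}\frac1m\sum_{j=n-m+1}^{n+1}d_j.$$
The maximum is at most twice the maximal average of Lemma 2.2 at index $n+1$. Hence $\sum e_n^2\le M$. By (4.5) and (4.6),
$$r(y_n)\le M\big(me_n+m^{\beta-1}e_n^\beta\big),\qquad1\le m\le n.$$
Take $m=\lceil e_n^{-(1-\beta)/(2-\beta)}\rceil$. Since $1/n\le e_n\le M$, this integer is at most $n$ and is comparable to $e_n^{-(1-\beta)/(2-\beta)}$. Thus $r(y_n)\le Me_n^{1/(2-\beta)}$, and
$$\sum_{n\ge1}r(y_n)^{4-2\beta}\le M.$$
This proves i and ii.

For iii, fix $\varepsilon>0$ and let $N$ be large. Choose $n\in[N/2,N]$ with $e_n\le MN^{-1/2}$, and take $m=\lceil\varepsilon N^{1/4}\rceil\le n$. Then $\Lambda\le M\varepsilon N^{-1/4}$ and $\|x_{n+1}-x_k\|\le M\Lambda$. By uniform continuity of $J$ on bounded sets, $\|Jx_{n+1}-Jx_k\|\le\varepsilon^2$ once $N$ exceeds a threshold independent of $C$, $f$ and the run. Now (4.5) gives $r(y_n)\le M\varepsilon N^{-1/4}$. □

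**Theorem 4.4.** *Let $E$ be 2-uniformly convex and let Condition B hold. The sequences $\{x_n\}$ and $\{y_n\}$ of Algorithm 3.1 are bounded, and all their weak cluster points lie in $EP(f,C)$.*

*Both sequences converge weakly to one solution if the solution is unique, or if $J$ is single-valued and weakly sequentially continuous. Both converge in norm to one solution if the bounded closed subsets of $C$ are compact.*

*Proof.* By Lemma 4.1(ii) and (4.1), the sequences are bounded and $\|x_n-y_n\|\to0$. They therefore have the same weak cluster points, and these lie in $C$. For $z\in C$ and $0<t\le1$, testing (1.2) at $y_n+t(z-y_n)$ gives
$$-2f(y_n,z)\le r(y_n)^2/t+t\|z-y_n\|^2.$$
Since $r(y_n)\to0$ and $t$ is arbitrary, $\liminf f(y_n,z)\ge0$. By (B3), every weak cluster point is a solution. This also settles the case of a unique solution.

For each solution $u$, Lemma 4.1(i), (ii) and (B1) show that $\lim\phi(u,x_n)$ exists. If $u,v$ are weak cluster points, it follows that $\langle Jx_n,u-v\rangle$ converges. Weak sequential continuity of $J$ then gives $\langle Ju-Jv,u-v\rangle=0$, so $u=v$ by Lemma 2.1.

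Under the compactness assumption, a subsequence of $\{x_n\}$ converges in norm to a solution $u$. Along it,
$$\phi(u,x_n)=\|u\|^2-\|x_n\|^2-2\langle Jx_n,u-x_n\rangle\to0.$$
Hence the whole sequence $\phi(u,x_n)$ tends to $0$, and $x_n\to u$. □

Weak sequential continuity of $J$ is also used in the proof of [7, Theorem 4.2], through [7, Lemma 2.5].

## 5. APPLICATION TO VARIATIONAL INEQUALITIES: SHARPNESS

Let $A:E\to E^*$ be bounded, linear and *skew*, that is, $\langle Ax,x\rangle=0$ for all $x$. Take $C=E$ and $f(x,z)=\langle Ax,z-x\rangle$. If $\|A\|\le L:=2\sqrt{L_1L_2}$, then (B1)–(B4) hold, $0$ is a solution, and $r(y)=\|Ay\|$. Algorithm 3.1 becomes

$$Jx_{n+1}=Jx_n-\lambda Ay_n,\qquad Jy_{n+1}=Jx_{n+1}-\lambda Ay_n. \tag{5.1}$$

We look for orbits of (5.1) that rotate and shrink at a constant rate.

Let $(S_t)$ be a strongly continuous $2\pi$-periodic group of linear isometries of $E$. We use the same symbol for the group on $E^*$ determined by $\langle S_t\xi,S_tx\rangle=\langle\xi,x\rangle$. Then $J^{-1}S_t=S_tJ^{-1}$. Integrals over $\mathbb T=\mathbb R/2\pi\mathbb Z$ refer to normalized measure. Put
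$$P_0=\int_{\mathbb T}S_t\,dt,\qquad P_k=2\int_{\mathbb T}\cos(kt)S_t\,dt\quad(k\ge1).$$
These projections have norm at most $2$, commute with the group, and satisfy $\langle P_k\xi,x\rangle=\langle\xi,P_kx\rangle$. For $k\ge1$ we have $S_t=\cos(kt)I+\sin(kt)S_{\pi/(2k)}$ on the range of $P_k$. That range is thus a complex normed space, on which $S_t$ is multiplication by $e^{ikt}$.

For $0<\delta<\log2$ and $\omega>0$, write
$$U=e^{-\delta}S_\omega,\qquad z_k=e^{-\delta+ik\omega},\qquad \sigma_k=\frac{z_k(1-z_k)}{2z_k-1}.$$

**Lemma 5.1.** *Let $\eta=\sum_{k\in\mathcal K}P_k\eta\in E^*$, where $\mathcal K$ is a finite set of nonnegative integers. Put $y=J^{-1}\eta$ and $a=\sum_{k\in\mathcal K}\sigma_kP_k\eta$. Suppose that*

$$P_ky\ne0\quad\text{and}\quad\langle\sigma_kP_k\eta,P_ky\rangle=0\qquad(k\in\mathcal K), \tag{5.2}$$

$$\Sigma:=\sum_{k\in\mathcal K}|\sigma_k|\frac{\|P_k\eta\|}{\|P_ky\|}\le\frac{\lambda L}{24}. \tag{5.3}$$

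*Then there is a skew operator $A$ of finite rank, with $\|A\|\le L$, for which*
$$Jx_n=U^n(\eta+U^{-1}a),\qquad Jy_n=U^n\eta$$
*solve (5.1). Moreover, $\lambda\|Ay_n\|=e^{-n\delta}\|a\|$.*

*Proof.* Let $V_k$ be the complex line through $P_ky$, or the real line if $k=0$. Define $D_k:V_k\to E^*$ by $D_k(\zeta P_ky)=\zeta\sigma_kP_k\eta$. Its norm is the $k$th term of $\Sigma$. By (5.2) and invariance of the pairing, $\langle D_kv,v\rangle=0$ for $v\in V_k$.

A subspace of real dimension at most $2$ is the range of a projection of norm at most $2$. Composing with $P_k$, we obtain a projection $Q_k$ onto $V_k$ with $Q_k=Q_kP_k$ and $\|Q_k\|\le4$. Define $B_k:E\to E^*$ by
$$\langle B_kx,x'\rangle=\langle D_kQ_kx,x'\rangle-\langle D_kQ_kx',x-Q_kx\rangle.$$
Then $B_k$ has finite rank, $\|B_k\|\le24\|D_k\|$, and $\langle B_kx,x\rangle=\langle D_kQ_kx,Q_kx\rangle=0$.

For $x=S_ty$ we have $Q_kx=P_kx$. The second term then vanishes, because $D_k$ takes values in the range of $P_k$. Hence $B_kS_ty=S_t\sigma_kP_k\eta$.

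Put $A=\lambda^{-1}\sum B_k$. Then $\|A\|\le L$ and $\lambda AU^ny=U^na$. The vector $\xi=\eta+U^{-1}a$ has the components $\frac{z_k}{2z_k-1}P_k\eta$. Thus $U\xi=\xi-a$ and $U\eta=U\xi-a$. Applying $U^n$ gives (5.1). □

Fix $1<p<2$, and let $q=p/(p-1)>2$ and $G(t)=t^{\langle q-1\rangle}$. For a real trigonometric polynomial $g$ put
$$\pi_k(g)=\widehat g(k)\,\overline{\widehat{G(g)}(k)},\qquad\text{where }\ \widehat g(k)=\int_{\mathbb T}g(\theta)e^{-ik\theta}\,d\theta.$$
For $q=2$ all these numbers would be nonnegative. The next lemma shows that for $q>2$ they need not even be real.

**Lemma 5.2.** *There are a real trigonometric polynomial $\psi$ of degree $2$ and a number $\kappa>0$ such that*
$$\pi_0(\psi)<0,\qquad \operatorname{Im}\pi_1(\psi)=-2\kappa,\qquad \operatorname{Im}\pi_2(\psi)=\kappa.$$

*Proof.* Let $I_k=\int_{\mathbb T}G'(\cos\theta)\cos k\theta\,d\theta$. The identity $\int|\cos|^q=\frac{q-1}q\int|\cos|^{q-2}$ gives $I_2=\frac{q-2}qI_0>0$. Take
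$$\psi(\theta)=\cos\theta+t(\alpha+\cos2\theta+\gamma\sin2\theta).$$
The function $G$ is $C^1$, and $G(\cos\theta)$ contains only odd frequencies. Hence, as $t\to0$,
$$\widehat{G(\psi)}(0)=t(\alpha I_0+I_2)+o(t),\qquad \widehat{G(\psi)}(2)=t\Big(\alpha I_2+\frac{I_0+I_4}2-i\gamma\frac{I_0-I_4}2\Big)+o(t).$$
It follows that
$$\pi_0(\psi)=t^2\alpha(\alpha I_0+I_2)+o(t^2),\qquad \operatorname{Im}\pi_2(\psi)=-\tfrac12t^2\gamma(\alpha I_2+I_4)+o(t^2).$$
Choose $\alpha\in(-I_2/I_0,0)$ with $\alpha I_2+I_4\ne0$, then $\gamma=\pm1$ of the sign opposite to $\alpha I_2+I_4$, and then $t$ small. This gives $\pi_0(\psi)<0$ and $\kappa:=\operatorname{Im}\pi_2(\psi)>0$. Finally, $\int_{\mathbb T}\psi'G(\psi)=0$, so Parseval's identity gives $\operatorname{Im}\pi_1(\psi)+2\operatorname{Im}\pi_2(\psi)=0$. □

**Theorem 5.3.** *Let $1<p<2$ and $\lambda,L>0$. Consider either of the following cases:*

*i. $E=L^p(0,1)$ and $\vartheta=p/4$;*

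*ii. $E=L^p(0,1)\oplus_2X$, with $X$ as in (3.1), and $\vartheta=1/4$.*

*There is $c_0=c_0(p,\lambda,L)>0$ with the following property. For every $N\ge1$ there are a skew operator $A$ of finite rank with $\|A\|\le L$, and an orbit of (5.1) in the unit ball, such that*
$$\|Ay_n\|\ge c_0N^{-\vartheta}\qquad(0\le n\le N).$$
*Consequently, under (B5), $W_N(E)$ has the exact order $N^{-\vartheta}$.*

*Proof.* **Parameters.** Let $\varepsilon\in(0,1)$ and $K\ge1$ be constants to be chosen, and let $\delta$ be small in terms of $p,\varepsilon,K$. Put
$$\Omega=\varepsilon\delta^{(2-p)/4}\ \text{ in case i},\qquad \Omega=\varepsilon\delta^{1/4}\ \text{ in case ii},\qquad \rho=\sqrt\delta/\Omega.$$
Both $\Omega$ and $\rho$ tend to zero like positive powers of $\delta$. Choose the integer $\ell$ so that $\omega:=2^{-\ell}\Omega\in[K\delta,2K\delta)$, and set
$$\Omega_j=2^j\omega,\qquad \mathcal K=\{0,1,2,4,\dots,2^\ell\}.$$
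Note that $\ell=O(\log(1/\delta))$. In this proof $M$ and the constants in $O(\cdot)$ and $\asymp$ depend only on $p$, and $o(1)$ refers to $\delta\to0$.

With $w=-\delta+ik\omega$ we have $\sigma_k=-w+w^2/2+O(|w|^3)$. Hence $\sigma_0\asymp\delta$, $|\sigma_{2^j}|\asymp\Omega_j$, and

$$\sigma_{2^j}=-i\Omega_j+O(\delta+\Omega_j^2),\qquad \operatorname{Re}\sigma_1=(1+o(1))\delta,\qquad \operatorname{Re}\sigma_{2^\ell}=-(\tfrac12+o(1))\Omega^2. \tag{5.4}$$

**The vector $\eta$.** We realize $L^p(0,1)$ isometrically as $L^p$ of a finite disjoint union of circles. Each circle carries normalized measure multiplied by a positive weight, and $S_t$ translates every circle by $t$. Define
$$\chi(\theta)=1+\sum_{j=0}^\ell\rho_j\cos2^j\theta,\qquad \rho_j=\frac{\rho}{(\ell+1-j)^2}.$$
The restrictions of $\eta\in L^q$ to the circles are as follows. The weights are determined below.

| Restriction of $\eta$ | Weight | Purpose |
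|---|---|---|
| $\chi(\theta)$ | $1$ | bounds $\Vert P_ky\Vert$ from below |
| $\psi(2^j\theta)$, $0\le j<\ell$ | $\mu_j$ | links the frequencies $2^j$ and $2^{j+1}$ |
| $\cos\theta$ | $\nu_0$ | gives (5.2) at $k=1$ |
| $\cos2^\ell\theta$ | $\nu_\ell$ | gives (5.2) at $k=2^\ell$ |
| $1$ (in case i only) | $\nu$ | gives (5.2) at $k=0$ |

In $L^q$ we have $J^{-1}\eta=\|\eta\|^{2-q}G(\eta)$. The pairing in (5.2) is therefore a positive multiple of

$$\sum_g\operatorname{weight}(g)\,\operatorname{Re}\big(\sigma_k\pi_k(g)\big), \tag{5.5}$$

where $g$ runs over the restrictions in the table.

The function $\chi$ is even, and $G(\chi)=1+(q-1)(\chi-1)+O(\rho^2)$ uniformly. Since $\rho(\ell+1)^2\to0$, the Fourier coefficients of $G(\chi)$ are real and satisfy, uniformly in $j$,

$$\widehat{G(\chi)}(0)=1+o(1),\qquad \widehat{G(\chi)}(2^j)=(1+o(1))\tfrac{q-1}2\rho_j. \tag{5.6}$$

Thus the contributions $h_j=\operatorname{Re}(\sigma_{2^j})\pi_{2^j}(\chi)$ of $\chi$ to (5.5) obey

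$$\sum_{j=0}^\ell|h_j|\le M\Omega^2\rho^2=M\delta. \tag{5.7}$$

**The weights.** Among the positive frequencies, $\psi(2^j\theta)$ contributes to (5.5) only at $2^j$ and $2^{j+1}$. Its contributions there are $-\mu_ju_j$ and $\mu_jv_j$, where
$$u_j=-\operatorname{Re}\big(\sigma_{2^j}\pi_1(\psi)\big),\qquad v_j=\operatorname{Re}\big(\sigma_{2^{j+1}}\pi_2(\psi)\big).$$
By Lemma 5.2 and (5.4), both $u_j$ and $v_j$ have the form $2\kappa\Omega_j(1+O(\delta/\Omega_j+\Omega_j))$. Also
$$\sum_{j=0}^\ell(\delta/\Omega_j+\Omega_j)\le2/K+2\Omega.$$
For $K$ large and $\delta$ small, all $u_j,v_j$ are therefore positive, and every product of consecutive ratios $v_j/u_j$ lies in $[1/2,2]$.

Put $\mu_0=3/|\pi_0(\psi)|$, and define
$$F_0=\mu_0u_0,\qquad F_j=\frac{v_{j-1}}{u_{j-1}}F_{j-1}+h_j\quad(1\le j\le\ell).$$
Then $F_0\asymp K\delta$. By (5.7),
$$F_0/2-M\delta\le F_j\le2F_0+M\delta,$$
with $M$ independent of $K$. Fix $K$, depending only on $p$, so large that all $F_j$ and $F_0-h_0$ are positive and comparable to $\delta$.

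Since $\pi_1(\cos)=\frac12\int_{\mathbb T}|\cos|^q>0$, formula (5.4) allows us to define positive weights
$$\mu_j=\frac{F_j}{u_j}\asymp\frac\delta{\Omega_j}\asymp2^{-j},\qquad \nu_0=\frac{F_0-h_0}{\pi_1(\cos)\operatorname{Re}\sigma_1}\asymp1,\qquad \nu_\ell=\frac{F_\ell}{\pi_1(\cos)\,|\operatorname{Re}\sigma_{2^\ell}|}\asymp\rho^2.$$
The sum (5.5) now equals

- $h_0-F_0+(F_0-h_0)=0$ at $k=1$;
- $\mu_{j-1}v_{j-1}+h_j-F_j=0$ at $k=2^j$, for $1\le j\le\ell$.

Finally, put
$$\nu=|\pi_0(\psi)|\sum_{j<\ell}\mu_j-\pi_0(\chi).$$
By the choice of $\mu_0$ and by (5.6), $1\le\nu\le M$. With the last circle of the table, (5.5) vanishes at $k=0$. Without it, (5.5) equals $-\sigma_0\nu$ there. In both cases the $L^q$ norm of $\eta$ is comparable to $1$.

**Case i.** By (5.6), $\|P_0y\|\ge1/M$ and $\|P_{2^j}y\|\ge\rho_j/M$. Thus (5.2) holds. The sizes of the weights give $\|P_0\eta\|\le M$ and
$$\|P_{2^j}\eta\|\le M\big(\rho_j+(\delta/\Omega_j)^{1/q}\big)\quad(j<\ell),\qquad \|P_{2^\ell}\eta\|\asymp\rho^{2/q}.$$
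For the last relation we used $\rho\le\rho^{2/q}$ and $\delta/\Omega\le\rho^2$. Since $\Omega_j=2^{j-\ell}\Omega$, the same two inequalities yield

$$\Sigma\le M\Big(\delta+\Omega+\frac{\delta^{1/q}}\rho\sum_{j<\ell}\Omega_j^{1/p}(\ell+1-j)^2+\Omega\rho^{2/q-1}\Big)\le M\Omega\rho^{2/q-1}. \tag{5.8}$$

By the choice of $\Omega$, we have $\Omega\rho^{2/q-1}=\varepsilon^{2/p}$ and $\rho=\delta^{p/4}/\varepsilon$. Fix $\varepsilon$ so small that (5.3) holds. Then
$$\|a\|\ge\tfrac12\|P_{2^\ell}a\|\ge\Omega\rho^{2/q}/M=\varepsilon^{2/p-1}\delta^{p/4}/M.$$

**Case ii.** Omit the last circle and call the resulting function $\eta'$. Let $S_t$ act on $X$ by rotating $\mathbb R^2$ through the angle $2^\ell t$. With a unit vector $e\in\mathbb R^2$, put
$$s=\big(\nu\|\eta'\|^{2-q}\big)^{1/2}\asymp1,\qquad \eta=\big(\eta',(s,se/2)\big).$$
By (3.2), $y=(J^{-1}\eta',(s,0))$. The new component adds nothing to the pairings in (5.2) at positive frequencies. At frequency $0$ the pairing is $\sigma_0(-\nu\|\eta'\|^{2-q}+s^2)=0$. Thus (5.2) holds.

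The bounds used in (5.8) remain valid, except that now $\|P_{2^\ell}\eta\|\asymp1$. Hence $\Sigma\le M\Omega/\rho=M\varepsilon^2$. Fix $\varepsilon$ so small that (5.3) holds. Then
$$\|a\|\ge\tfrac12\|P_{2^\ell}a\|\ge\Omega/M=\varepsilon\delta^{1/4}/M.$$

**Conclusion.** In both cases Lemma 5.1 applies for all $\delta\le\delta_0$, where $\delta_0=\delta_0(p,\lambda,L)$. Since $\|\eta\|\le M$ and $\|a\|\le M\Omega$, the orbit lies in a ball of radius $M$. Divide it by $M$, which preserves (5.1), and take $\delta=\delta_0/N$. For $n\le N$ we have $e^{-n\delta}\ge e^{-\delta_0}$, which gives the lower bound. Theorem 4.3 supplies the matching upper bounds. □

**Corollary 5.4.** *Let $1<p<2$ and $q=p/(p-1)$. Suppose that $E$ is 2-uniformly convex, that (B5) holds, and that $E^*$ contains a subspace isomorphic to $\ell_q$. Then $W_N(E)\ge c_0N^{-p/4}$ for all $N$.*

*In particular, the exact order is $N^{-p/4}$ in every infinite-dimensional $L^p(\mu)$, including $\ell_p$, and no equivalent 2-uniformly convex norm improves it.*

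*Proof.* Take $A$ and the orbit from Theorem 5.3(i). Let $Y\subset L^q$ be a finite-dimensional subspace containing $Jx_0$, $Jy_0$ and the range of $A$, and let $\iota$ be its inclusion. Since $A$ is skew, it vanishes on the annihilator of $Y$. Thus $A=\iota A_0\iota^*$ with a skew operator $A_0:Y^*\to Y$ of the same norm.

By Krivine's theorem [24], a space isomorphic to $\ell_q$ contains almost isometric copies of $\ell_q^d$ for every $d$. Approximating a basis of $Y$ by simple functions, we obtain linear maps $V_i:Y\to E^*$ with
$$(1-1/i)\|\zeta\|\le\|V_i\zeta\|\le\|\zeta\|.$$
The operators $V_iA_0V_i^*$ are skew and have norm at most $L$. Run (5.1) for them from the marks $V_iJx_0$ and $V_iJy_0$. The subsequent marks are $V_i\xi_n^i$ and $V_i\eta_n^i$, where
$$\xi_{n+1}^i=\xi_n^i-\lambda A_0\nabla H_i(\eta_n^i),\qquad \eta_{n+1}^i=\xi_{n+1}^i-\lambda A_0\nabla H_i(\eta_n^i),\qquad H_i=\tfrac12\|V_i\cdot\|^2.$$
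The differentiable convex functions $H_i$ converge pointwise on $Y$ to the differentiable function $\frac12\|\cdot\|^2$. Their gradients therefore converge uniformly on bounded sets [25, Theorem 25.7]. So the first $N$ residuals converge, as $i\to\infty$, to those of the original orbit. □
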